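# WHICH INDUCED SUBGRAPH POLYTOPES CAN BE COMPOSED, AND WITH HOW MANY VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Pi$ be a nontrivial hereditary property of graphs, signed graphs, or digraphs that is preserved by gluing at no more than one node. Let $P(G)$ be the polytope of the node sets of $G$ that induce a graph in $\Pi$. For balanced and for acyclic graphs, Barahona and Mahjoub composed $P(G)$ along a two-node cutset by letting the pieces share extra variables. The least number of shared variables is determined here for every such $\Pi$ and every cutset. It is one less than the largest number of components into which the cutset can split a facet-inducing graph. It is finite for all cutsets if and only if $\Pi$ consists of the graphs that map homomorphically to a fixed $\omega$-categorical graph. If $\Pi$ also has finite arity, repeated composition gives extended formulations of nearly optimal worst-case size. In particular, for large $k$ and for $n$ at least a suitable power of $k$, the balanced and acyclic induced subgraph polytopes of $n$-node graphs of treewidth less than $k$ can require $(3-\varepsilon)^k n$ and $(k!)^{1-\varepsilon}n$ inequalities, respectively.

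**Key words.** composition of polyhedra, balanced subgraphs, acyclic subgraphs, constraint satisfaction, extension complexity

**AMS subject classifications.** 90C27, 90C57, 03C35

## 1. Introduction.

Suppose that a cutset splits a graph $G$ into pieces, and that we want to describe a polytope $P(G)$ by writing one system for each piece. Chvátal [6] did this for stable sets and clique cutsets. Barahona and Mahjoub [2] did it for balanced induced subgraphs and two-node cutsets, by attaching the same small graph to both pieces. The new nodes provide variables that the two systems share. They then found that the method also works for acyclic induced subgraphs. We ask what these properties have in common. *Which properties admit such a composition, and how many variables must the pieces share?*

To treat several kinds of graphs together, we fix a finite set $L$ of labels with $0\in L$. A *graph* is a finite node set $V$ with a map $\lambda:V\times V\to L$ such that $\lambda(v,v)=0$. Nodes $u,v$ are *adjacent* unless $\lambda(u,v)=\lambda(v,u)=0$. Digraphs have $L=\{0,1\}$. For undirected graphs, $\lambda$ is taken to be symmetric throughout. For signed graphs, $\lambda(u,v)$ is the set of signs of the edges between $u$ and $v$. The subgraph induced by $W$ is $G[W]$, and the incidence vector of $W$ is $x^W$.

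Throughout the paper, $\Pi$ is a class of graphs, closed under isomorphism, that satisfies two conditions.

(P1) $\Pi$ is closed under induced subgraphs, contains the one-node graph, and does not contain all graphs.

(P2) The union of two members of $\Pi$ with at most one common node is in $\Pi$.

Edgeless graphs, balanced signed graphs, acyclic digraphs, $q$-colorable graphs, and forests are examples. We study the full-dimensional polytope
$$P(G)=\operatorname{conv}\{x^W \mid G[W]\in\Pi\}.$$

Let $K$ be a graph with node set $S$; it plays the role of the cutset. An *extension* of $K$ is a graph $H$ with $H[S]=K$, and its *interior* is $V(H)\setminus S$. The *sum* $H_1\oplus\cdots\oplus H_l$ of extensions is the union of copies of them with disjoint interiors. A *composition along $K$ with $m$ variables* assigns to every extension $H$ a convex set $Q(H)\subseteq\mathbb R^{V(H)}\times\mathbb R^m$ such that, for all $l\ge1$ and all extensions with disjoint interiors,
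$$P(H_1\oplus\cdots\oplus H_l)=\{x\mid \text{there is } y \text{ with } (x|_{H_i},y)\in Q(H_i) \text{ for all } i\}. \tag{1.1}$$
Let $m(K)$ be the least such $m$, or $\infty$ if there is none. We also consider the weaker notion of an *ordered composition*. There (1.1) is required only for $l=2$, and different assignments $Q$ and $Q'$ may be used for the first and the second piece.

The gluing argument of [2] has been studied in general form in [19] and [8]. It is applied to stable sets and arbitrary cutsets in [7], and to monadic second-order properties in [15]. To our knowledge, neither the least value of $m$ nor the class of properties for which it is finite has been determined. Lower bounds on the number of inequalities appear in [12], [14], [16], and [21], and in terms of treewidth in [1] and [11]. We know of no published bound in terms of treewidth that has the right exponent for the polytopes considered here.

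In §2 we construct a composition with an explicit number $\nu(K)$ of variables, whenever that number is finite. In §3 we prove that $m(K)=\nu(K)$, and that this is certified by a single facet when it is finite. In §4 we show that $m(K)$ is finite for all $K$ exactly when $\Pi$ is the homomorphism problem of an $\omega$-categorical graph. We also characterize the properties with ordered compositions. In §5 we prove that, for such homomorphism problems of finite arity, the composition uses nearly the least possible number of inequalities in the worst case. In §6 we evaluate these results for the two polytopes of [2].

## 2. Compositions along a cutset.

Two extensions $H,H'$ of $K$ *conflict* if $H\oplus H'\notin\Pi$. Let $\omega(K)$ be the supremum of the lengths of sequences of pairwise conflicting extensions of $K$ that belong to $\Pi$. Repetitions are allowed, so $\omega(K)=\infty$ if some extension in $\Pi$ conflicts with itself. We have $\omega(K)=0$ exactly when $K\notin\Pi$, and (P2) gives $\omega(K)=1$ when $|S|\le1$. Define
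$$\nu(K)=\sum_{T\subseteq S,\ |T|\ge2}\omega(K[T]).$$

LEMMA 2.1. *Let $1\le w=\omega(K)<\infty$, let $C_1,\dots,C_w\in\Pi$ be pairwise conflicting extensions of $K$, and let $A_i=\{H\mid H\oplus C_i\in\Pi\}$. Then*

(i) *$H_1\oplus\cdots\oplus H_l\in\Pi$ if and only if some $A_i$ contains all of $H_1,\dots,H_l$;*

(ii) *each $A_i$ is closed under sums and under deletion of interior nodes, and $C_j\in A_i$ if and only if $j=i$;*

(iii) *the families $A_i$ do not depend on the choice of $C_1,\dots,C_w$.*

*Proof.* Closure under deletion follows from (P1). Let $H,H'\in A_i$. The sequence formed by $H\oplus C_i$, $H'\oplus C_i$, and the $C_j$ with $j\ne i$ has $w+1$ terms, all in $\Pi$. Every pair of terms other than the first two conflicts. So the first two do not conflict, and hence $H\oplus H'\in A_i$. Since $A_i\subseteq\Pi$, this proves the "if" part of (i).

A sum that belongs to $\Pi$ cannot conflict with every $C_i$, by the maximality of $w$. So it lies in some $A_i$, and so do its summands. This proves (i). In particular $C_j$ lies in some $A_i$, and necessarily $i=j$. This completes (ii).

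By (i) and (ii), the $A_i$ are exactly the maximal families of extensions all of whose finite sums belong to $\Pi$. This gives (iii). □

We call $A_i$ a *type* of $K$ and $C_i$ its *witness*. When $\nu(K)$ is finite, a *state* of $K$ is a pair $\sigma=(T_\sigma,A_\sigma)$, where $T_\sigma\subseteq S$ induces a member of $\Pi$ and $A_\sigma$ is a type of $K[T_\sigma]$. Its witness is denoted by $C_\sigma$. The number of states is
$$N(K)=\nu(K)+|S|+1.$$
With states in hand, the matching argument of [2, Theorem 2.2] applies.

THEOREM 2.2. *If $\nu(K)$ is finite, there is a composition along $K$ with $\nu(K)$ variables.*

*Proof.* Assign distinct unit vectors $e_\sigma\in\mathbb R^{\nu(K)}$ to the states with $|T_\sigma|\ge2$, and put $e_\sigma=0$ for the others. The points $(x^{T_\sigma},e_\sigma)$ are affinely independent. Let
$$Q(H)=\operatorname{conv}\{(x^W,e_\sigma)\mid W\cap S=T_\sigma,\ H[W]\in A_\sigma\}.$$
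The inclusion $\subseteq$ in (1.1) follows from Lemma 2.1(i).

Conversely, write each $(x|_{H_i},y)$ as a convex combination of the points that define $Q(H_i)$. By affine independence, the total weight $\mu_\sigma$ of the terms with state $\sigma$ is determined by $(x|_S,y)$. So it does not depend on $i$. Draw $\sigma$ with probability $\mu_\sigma$. Then, for each $i$, draw a set $W_i$ from the terms with state $\sigma$, in proportion to their weights. By Lemma 2.1(i), $W=\bigcup W_i$ induces a member of $\Pi$, and the expectation of $x^W$ is $x$. □

The lower bounds require a way to impose logical conditions on node sets. Let a graph $G$ be given with a collection of *groups*, which are sets of pairwise nonadjacent nodes. Some groups are declared *exact*. A group of two nodes that is not exact is a *link*. A set $W$ is *legal* if $G[W]\in\Pi$ and $W$ contains at most one node of each group and exactly one node of each exact group.

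Fix a graph $F\notin\Pi$ with as few nodes as possible, and fix two of its nodes. For each pair $u,v$ of nodes that lie in a common group, add to $G$ a copy of $F$ in which the two fixed nodes are $u,v$ and all other nodes are new. Call the resulting graph $G^*$, and let $Z$ be the set of new nodes.

LEMMA 2.3. *The equations $x(z)=1$ for $z\in Z$ and $\sum_{v\in X}x(v)=1$ for the exact groups $X$ define a face of $P(G^*)$. Its extreme points are the vectors $x^{W\cup Z}$ with $W$ legal.*

*Proof.* Let $W\subseteq V(G)$. If $W$ contains two nodes of a group, then $G^*[W\cup Z]$ has an induced copy of $F$. Otherwise it is obtained from $G[W]$ by attaching proper induced subgraphs of $F$, each at no more than one node. In that case it belongs to $\Pi$ exactly when $G[W]$ does. Thus $\sum_{v\in X}x(v)\le1$ is valid, for each group $X$, on the face defined by $x(z)=1$, $z\in Z$. The statement follows. □

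We call this face the *legal face*. In our constructions no group has two nodes in $S$, and the groups of a sum are those of its summands. Hence $H^*$ is an extension of $K$ whenever $H$ is, and $(H\oplus H')^*=H^*\oplus H'^*$.

For finite $\nu(K)$, we define the *record* $R=R(K)$, named after the construction for stable sets in [7]. Glue every witness $C_\sigma$ to $K$ along $T_\sigma$, and add isolated nodes $s_\sigma,\bar s_\sigma$. The following groups are exact:

(a) the set of all nodes $s_\sigma$;

(b) $\{\bar s_\sigma,v\}$, where $v$ is $s_\sigma$ or an interior node of $C_\sigma$;

(c) $\{u\}\cup\{s_\sigma\mid u\notin T_\sigma\}$, for $u\in S$.

There is exactly one legal set for each state, namely
$$W_\sigma=V(C_\sigma)\cup\{s_\sigma\}\cup\{\bar s_\tau\mid\tau\ne\sigma\}.$$
The legal sets of $H\oplus R$ are the sets $W\cup W_\sigma$ with $W\subseteq V(H)$, $W\cap S=T_\sigma$, and $H[W]\in A_\sigma$. So the polytope $Q(H)$ of Theorem 2.2 is affinely isomorphic to a face of $P(H\oplus R^*)$. As in [2], the composition is obtained by attaching one fixed graph to every piece.

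THEOREM 2.4. *If $\nu(K)$ is finite, then every ordered composition along $K$ has at least $\nu(K)$ variables.*

*Proof.* Apply an ordered composition with $m$ variables to two copies of $R^*$. A legal set of $R\oplus R$ consists of the two copies of one set $W_\sigma$. Let $y_\sigma$ be a vector given by (1.1) for the corresponding extreme point.

If $m<\nu(K)$, the $N(K)$ points $(x^{T_\sigma},y_\sigma)$ are affinely dependent. So they have the same mean under two different probability distributions $\mu,\mu'$. Take the mean of the legal extreme points under $\mu$ on the first copy, and under $\mu'$ on the second. These means agree on $S$, and by convexity and (1.1) they form a point of $P(R^*\oplus R^*)$. This point satisfies the equations of the legal face. On that face the two copies of $s_\sigma$ have equal values. Hence $\mu=\mu'$, a contradiction. □

## 3. Facets with many components.

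For a facet-defining inequality $ax\le\alpha$ of $P(G)$, let $G_a$ be the subgraph induced by the nodes with $a_v\ne0$. Let $\kappa(K)$ be the supremum of the number of components of $G_a-S$, over all extensions $G$ of $K$ and all facets of $P(G)$.

LEMMA 3.1. $\kappa(K)\le m(K)+1$.

*Proof.* Let $m=m(K)$ be finite, and suppose that $G_a-S$ has $l\ge m+2$ components. Deleting the nodes outside $V(G_a)\cup S$ projects $P(G)$ along coordinates that do not occur in $ax\le\alpha$, so the inequality still defines a facet. We may thus assume that $G=H_1\oplus\cdots\oplus H_l$, where the interiors are these components.

For fixed $x$, the sets $\{y\mid(x|_{H_i},y)\in Q(H_i)\}$ are convex in $\mathbb R^m$. By Helly's theorem, they have a common point if every $m+1$ of them do. So $P(G)$ is defined by the inequalities for the sums of $m+1$ pieces. Each of these omits the interior of some piece, so none is a positive multiple of $ax\le\alpha$. This is impossible, since $P(G)$ is full-dimensional. □

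LEMMA 3.2. $\kappa(K)\ge\nu(K)+1$.

*Proof.* The facet $x(v)\ge0$, for an interior node $v$, gives $\kappa(K)\ge1$. Now let $m$ be an integer with $1\le m\le\nu(K)$, so that $k=|S|\ge2$. For $1\le j\le m$, choose $T_j\subseteq S$ with $|T_j|\ge2$ and an extension $C_j\in\Pi$ of $K[T_j]$. By the definition of $\nu$, we can arrange that $C_i$ and $C_j$ conflict whenever $i\ne j$ and $T_i=T_j$. We construct $m+1$ pieces, and a point that is feasible for any $m$ of them but not for all.

For $1\le j\le m$, obtain $H_j$ by gluing $C_j$ to $K$ and adding isolated nodes $s_j$, $\bar s_j$, and $\bar u_j$ for $u\in T_j$.

- The exact groups are $\{u,\bar u_j\}$ for $u\in T_j$, and $\{\bar s_j,v\}$, where $v$ is $s_j$ or an interior node of $C_j$.
- The links are $\{s_j,\bar u_j\}$ for $u\in T_j$, and $\{s_j,u\}$ for $u\in S\setminus T_j$.

Obtain $H_0$ from $K$ by adding isolated nodes $t$ and $u^1,u^2,u^3$ for $u\in S$.

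- The exact groups are $\{u,u^1,u^2\}$ for $u\in S$, and $\{u^3\mid u\in S\}$.
- The links are $\{t,u^1\}$ and $\{u^2,u^3\}$ for $u\in S$.

Let $W$ be a legal set of $G=H_0\oplus\cdots\oplus H_m$. If $s_j\in W$, then $W\cap S=T_j$ and $W$ contains all of $C_j$. So $W$ contains at most one node $s_j$. If $t\in W$, take $u$ with $u^3\in W$; then $u^1,u^2\notin W$, and so $u\in W$. It follows that the legal face satisfies
$$\sum_{u\in S}x(u)\ \ge\ x(t)+\sum_{j=1}^m(|T_j|-1)\,x(s_j). \tag{3.1}$$

For small $\delta>0$, define $\bar x$ by
$$\bar x(u)=\delta\,|\{j\mid u\in T_j\}|,\quad \bar x(s_j)=\delta,\quad \bar x(t)=(m+1)\delta,\quad \bar x(u^2)=\tfrac14,\quad \bar x(u^3)=\tfrac1k.$$
The remaining coordinates are given by the equations of the legal face. This point violates (3.1) by $\delta$, so $\bar x\notin P(G^*)$. We show that, after any one piece is omitted, the restriction of $\bar x$ is the mean of a distribution on legal extreme points.

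*Case 1. $H_0$ is omitted.* For each $j$, with probability $\delta$, take $W\cap S=T_j$ and take $s_j$ alone among $s_1,\dots,s_m$. With the remaining probability, take no node of $S$ and no $s_j$. Complete $W$ according to the exact groups. It induces at most one graph $C_j$ together with isolated nodes, and it respects the links. So it is legal, and the mean is as required.

*Case 2. $H_i$ is omitted, $i\ge1$.* Start from the distribution of Case 1. Replace outcome $i$ by $|T_i|$ outcomes of probability $\delta$, in which $W\cap S$ runs through the single nodes of $T_i$ and no $s_j$ is taken. The mean is still correct on $S$ and on each $H_j$ with $j\ne0,i$.

There are now $m-1+|T_i|\ge m+1$ outcomes with $W\cap S\ne\emptyset$. In each of them, add $u^3$ for one $u\in W\cap S$, and add $v^2$ for all $v\in S\setminus W$. Add $t$ in exactly $m+1$ of them.

The remaining event, $W\cap S=\emptyset$, has probability $1-O(\delta)$, and in it we leave out $t$. To obtain the mean $\bar x$, we need certain conditional probabilities $\beta_u$ for $u^2$ and $\gamma_u$ for $u^3$. They satisfy $\sum\gamma_u=1$, and they tend to $1/4$ and $1/k$ as $\delta\to0$. Choose one node $u^3$ according to $\gamma$. For each $v\ne u$, take $v^2$ with probability $\beta_v/(1-\gamma_v)$; this lies in $[0,1]$ for small $\delta$, since $k\ge2$. Finally, for every $v\in S$, take $v^1$ if $v^2$ was not taken. All outcomes are legal, and the mean is as required.

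Some facet-defining inequality of $P(G^*)$ is violated by $\bar x$. If its support missed the interior of some $H_j^*$, it would be valid for the sum of the other pieces, and $\bar x$ would satisfy it. So its support meets all $m+1$ interiors, and $\kappa(K)\ge m+1$. □

Theorem 2.2 and Lemmas 3.1 and 3.2 give the following min-max relation, in which infinite values are allowed.

THEOREM 3.3. *If $\Pi$ satisfies* (P1) *and* (P2)*, then for every graph $K$,*
$$m(K)=\kappa(K)-1=\sum_{T\subseteq S,\ |T|\ge2}\omega(K[T]).$$

The case of value zero gives the clique cutset theorem of [6] and Theorems 2.1 and 6.1 of [2], together with their converses.

COROLLARY 3.4. *There is a composition along $K$ without extra variables if and only if no two nodes of $K$ induce a member of $\Pi$.*

## 4. Properties that admit compositions.

We say that $\Pi$ is *composable* if $m(K)$ is finite for all $K$. By Theorem 3.3, this means that $\omega(K)$ is finite for all $K$. We first relate the types of different graphs. If $U\subseteq S$, every extension of $K$ is also an extension of $K[U]$. We write $\oplus_U$ for sums over $K[U]$.

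LEMMA 4.1. *Let $\Pi$ be composable.*

(i) *If $A$ is a type of $K$ and $U\subseteq S$, then exactly one type $A|U$ of $K[U]$ contains $A$. Moreover, $K\oplus_U D\in A$ for all $D\in A|U$.*

(ii) *Let $K=K_1\oplus_U K_2$, and let $A_i$ be a type of $K_i$, $i=1,2$, with $A_1|U=A_2|U$. Then $K\in\Pi$, and some type of $K$ restricts to both $A_1$ and $A_2$.*

*Proof.* (i) Let $C$ be the witness of $A$, and let $B$ be any type of $K[U]$ that contains $C$. For $D\in B$ we have $C\oplus_U D\in\Pi$, which says that $K\oplus_U D\in A$. Take for $D$ the witness of $B$. Then every $H\in A$ satisfies
$$H\oplus_U D=H\oplus(K\oplus_U D)\in\Pi,$$
so $A\subseteq B$. Suppose that a type $B'$ with witness $D'$ also contains $C$. Then $K\oplus_U D'\in A\subseteq B$, so $D'\in B$, and therefore $B'=B$.

(ii) The witnesses $C_1,C_2$ of $A_1,A_2$ lie in a common type of $K[U]$. So $H=C_1\oplus_U C_2$ belongs to $\Pi$. Since $H$ is an extension of $K$, it lies in a type $A$ of $K$. The type $A|V(K_i)$ contains $H$, hence $C_i$, and so it equals $A_i$. □

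By uniqueness, $(A|U)|U'=A|U'$ for $U'\subseteq U$. States are restricted by the rule $(T,A)|U=(T\cap U,\ A|(T\cap U))$.

A *homomorphism* is a map $h$ between node sets such that $\lambda(h(u),h(v))=\lambda(u,v)$ whenever $u,v$ are adjacent. A finite or countably infinite graph $\Gamma$ is *$\omega$-categorical* if, for each $k$, its automorphism group has finitely many orbits on $k$-tuples of nodes. Bodirsky, Hils, and Martin [3] characterized the homomorphism problems of such structures by the finiteness of their sets of maximal existential positive types. The passage from types to $\Gamma$ below is a form of that idea. The connection with polytopes comes from Theorem 3.3.

THEOREM 4.2. *A class $\Pi$ satisfying* (P1) *and* (P2) *is composable if and only if there is an $\omega$-categorical graph $\Gamma$ such that $\Pi$ consists of the finite graphs with a homomorphism to $\Gamma$.*

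*Proof.* Suppose that $\Gamma$ exists. Let two extensions of $K$ have homomorphisms that send the tuple of nodes of $S$ into the same orbit. After composing one of them with an automorphism, the two agree on $S$, so the extensions do not conflict. Thus $\omega(K)$ is at most the number of orbits on $|S|$-tuples.

Conversely, let $\Pi$ be composable. We use Fraïssé's theorem [13]. It concerns a class of finite structures in a countable relational language that has countably many isomorphism types, is closed under isomorphism and substructures, and has the joint embedding and amalgamation properties. Such a class consists, up to isomorphism, of the finite substructures of a countable structure in which every isomorphism between finite substructures extends to an automorphism.

Apply this to the pairs $(K,A)$, where $K\in\Pi$ and $A$ is a type of $K$. For each such pair on the node set $\{1,\dots,k\}$, use one $k$-ary relation. It holds for the tuples of distinct nodes on which the graph and its type restrict to that pair. Lemma 4.1 gives closure under substructures and amalgamation, and its case $U=\emptyset$ gives joint embedding. There are finitely many pairs of each size, so the resulting structure has finitely many orbits on $k$-tuples. Its underlying graph $\Gamma$ is therefore $\omega$-categorical, and the finite induced subgraphs of $\Gamma$ are the members of $\Pi$.

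It remains to show that a graph $G$ with a homomorphism to $\Gamma$ belongs to $\Pi$. Since $\omega$ is always finite, $H\in\Pi$ implies $H\oplus_U H\in\Pi$ for every $U\subseteq V(H)$. Taking $U=V(H)\setminus\{v\}$ shows that $\Pi$ is preserved when a node is replaced by two nonadjacent copies. Now take $U=V(H)\setminus\{u,v\}$, and keep $u$ from one summand and $v$ from the other. This shows that $\Pi$ is preserved when two nodes are made nonadjacent. The graph $G$ is obtained by these two operations from the subgraph of $\Gamma$ induced by its image. □

Forests are not composable, because a path joining two nonadjacent nodes conflicts with itself. They do have ordered compositions, as the next theorem shows. Call two extensions $H,H'$ of $K$ *equivalent* if they conflict with the same extensions. We say that $\Pi$ has *finite index* if every $K$ has finitely many equivalence classes. The sufficiency of this condition is in the spirit of [15]. For necessity we adapt the volume argument of Danzer and Grünbaum [9].

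THEOREM 4.3. *A class $\Pi$ satisfying* (P1) *and* (P2) *has an ordered composition with finitely many variables along every $K$ if and only if it has finite index.*

*Proof.* Suppose that the index is finite. Take a unit vector $e_{T,\mathcal E}$ for each $T\subseteq S$ and each equivalence class $\mathcal E$ of extensions of $K[T]$. Let $Q(H)$ be the convex hull of the points $(x^W,e_{T,\mathcal E})$ with $W\cap S=T$ and $H[W]\in\mathcal E$. Define $Q'(H)$ likewise, but require instead that $H[W]$ not conflict with the members of $\mathcal E$. The proof of Theorem 2.2 gives (1.1) for two pieces.

Conversely, take an ordered composition along $K$ with $m$ variables. The extensions outside $\Pi$ are all equivalent. Let $H_1,\dots,H_M\in\Pi$ be pairwise inequivalent, with $M\ge2$. We prove that $M\le2^{m+1}$.

Choose finitely many extensions $J_j$ that distinguish the $H_i$, and let $E=\{(i,j)\mid H_i\oplus J_j\in\Pi\}$. Let $H$ be the sum of the $H_i$, with added nodes $s_i,\bar s_i$, exact groups as in (a) and (b) of the record, and exact groups $\{u\}$ for $u\in S$. Construct $J$ from the $J_j$ in the same way. The legal sets of $H\oplus J$ correspond to the pairs $e\in E$. Let $y_e$ be a vector given by (1.1) for the corresponding extreme point of $P(H^*\oplus J^*)$.

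Fix $i$. For $e=(i',j)\in E$, let $g_i(e)$ be the indicator of $i'=i$, and let $h_i(e)$ be the indicator of $(i,j)\in E$. Thus $g_i\le h_i$. Suppose that two distributions $\mu,\mu'$ on $E$ give the vectors $y_e$ the same mean. As in Theorem 2.4, the mean under $\mu$ on $H^*$ and the mean under $\mu'$ on $J^*$ form a point of the legal face. Hence some distribution on $E$ has the first marginal of $\mu$ and the second marginal of $\mu'$. Since $g_i$ depends only on the first entry and $h_i$ only on the second,
$$\sum\mu_e\,g_i(e)\le\sum\mu'_e\,h_i(e).$$
By Farkas' lemma, there is an affine function $f_i$ on $\mathbb R^m$ with $g_i(e)\le f_i(y_e)\le h_i(e)$ for all $e\in E$.

The vectors $(f_i(y_e))_{e\in E}$ lie in $[0,1]^E$. They also lie in a linear space of dimension at most $m+1$ that contains the constant vectors. Any two of them are at distance $1$ in the maximum norm: if $e=(i,j)\in E$ and $(i',j)\notin E$, then $f_i(y_e)=1$ and $f_{i'}(y_e)=0$. So, within this space, the open balls of radius $1/2$ around them are disjoint. These balls lie in the ball of radius $1$ around the constant vector $1/2$. Comparing volumes gives $M\le2^{m+1}$. □

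## 5. Application to graphs of bounded treewidth.

In this section $\Pi$ is composable. Let $N_k$ be the maximum of $N(K)$ over graphs with $k$ nodes. It is nondecreasing in $k$, and the edgeless graph gives $N_k\ge2^k$. Let $\operatorname{xc}(P)$ be the least number of inequalities in a linear system whose solution set projects onto $P$. Equations are not counted. Logarithms have base 2.

THEOREM 5.1. *If $\Pi$ is composable and $G$ has $n$ nodes and treewidth less than $k$, then $\operatorname{xc}(P(G))\le N_k\,n$.*

*Proof.* Take a tree decomposition with at most $n$ bags, each of size at most $k$. For each bag $B$, introduce a probability distribution on the states of $G[B]$. Require adjacent bags to induce the same distribution on the states of their intersection. For $v\in B$, require $x(v)$ to be the probability that $v\in T_\sigma$. The only inequalities are the nonnegativity constraints, and there are at most $N_kn$ of them.

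If $G[W]\in\Pi$, the restrictions of a type of $G[W]$ give a solution with $x=x^W$. Conversely, given a solution, draw states bag by bag along the tree, each time conditioning on the restriction shared with the parent bag. Let $W$ be the union of the sets $T_\sigma$ drawn. Repeated use of Lemma 4.1(ii) gives $G[W]\in\Pi$, and the expectation of $x^W$ is $x$. □

We say that $\Pi$ has *finite arity* if there is $r\ge1$ such that every type is determined by its restrictions to the sets of at most $r$ nodes. In that case Theorem 5.1 is nearly tight.

A *rectangle* of a matrix is a submatrix with no zero entry. We use the following bound of Yannakakis [20]. If a matrix lists the slacks of some points of a face of $P$ in some inequalities valid for that face, then its nonzero entries can be covered by $\operatorname{xc}(P)+1$ rectangles.

The matrix in the next lemma is a submatrix of the one used in [12]. Kwan, Sauermann, and Zhao [16] obtained, by another method, matrices of small rank that need almost as many rectangles as rows. Sunflowers are used for related lower bounds in [18].

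LEMMA 5.2. *Let $d\ge2$ and $b\ge1$ be integers, let $q=2^b$, and let $X\subseteq[q]^d$ be nonempty. Regard $\xi\in X$ as the subset $\{(i,\xi_i)\mid i\in[d]\}$ of $\Omega=[d]\times[q]$. At least $|X|/(3d^3b)^d$ rectangles are needed to cover the nonzero entries of*
$$M(\xi,Y)=(|\xi\cap Y|-1)^2,\qquad \xi\in X,\ Y\subseteq\Omega.$$

*Proof.* Choose $\xi\in X$ uniformly, and put each element of $\Omega\setminus\xi$ in $Y$ independently with probability $1/d$. Then $M(\xi,Y)=1$. It suffices to show that every rectangle $\mathcal A\times\mathcal B$ has probability at most $(3d^3b)^d/|X|$.

Let $p=3d^2b$. By the theorem of Erdős and Rado [10], a family of more than $d!\,p^d$ sets of size $d$ contains a *sunflower* of $p+1$ sets, that is, $p+1$ sets whose pairwise intersections are all equal. So all but at most $d!\,p^d$ members of $\mathcal A$ belong to such a sunflower within $\mathcal A$.

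Condition on one such member $\xi$. For the other $p$ members $\xi'$ of its sunflower, the sets $\xi'\setminus\xi$ are disjoint and nonempty. So the events $|\xi'\cap Y|=1$ are independent, and each has probability at least
$$\tfrac1d\left(1-\tfrac1d\right)^{d-1}\ge\tfrac1{3d}.$$
None of them occurs if $Y\in\mathcal B$. Thus $Y\in\mathcal B$ has conditional probability at most $e^{-db}\le q^{-d}$. The probability of the rectangle is at most $(d!\,p^d+1)/|X|\le(dp)^d/|X|$. □

THEOREM 5.3. *Let $\Pi$ be composable and of finite arity, and let $0<\varepsilon<1$. There is a constant $c$ such that, for all $k\ge c$ and $n\ge k^c$, some graph $G$ with $n$ nodes and treewidth less than $k$ satisfies*
$$\operatorname{xc}(P(G))\ge N_k^{1-\varepsilon}\,n.$$

*Proof.* We map the states of a cutset to the rows of the matrix $M$, and evaluate this map inside a graph that adds only a constant to the treewidth. Let $r$ be as in the definition of finite arity. Let $c_0$ be a constant, depending only on $\Pi$, that is fixed in Step 4. We assume that $k$ is large.

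*Step 1. The cutset.* Shearer's inequality [5] states the following. If every coordinate belongs to at least $t$ of the index sets $I_1,\dots,I_s$, then a finite set $\mathcal F$ of vectors satisfies $|\mathcal F|^t\le\prod_j|\mathcal F_j|$, where $\mathcal F_j$ is its projection onto $I_j$.

Take a graph with $k$ nodes and $N_k$ states. Identify each state with the vector of its restrictions to the $r$-sets of nodes. Each $r$-set lies in a fraction $1-O(1/k)$ of the sets of $k-c_0$ nodes. So some induced subgraph $K$, on a set $S$ of $k-c_0$ nodes, has
$$\log N(K)\ge(1-O(1/k))\log N_k.$$

*Step 2. The map.* Let $I$ be the set of pairs $(U,\rho)$, where $U$ is an $r$-subset of $S$ and $\rho$ is a state of $K[U]$. For a state $\sigma$ of $K$, let $z(\sigma)\in\{0,1\}^I$ indicate the pairs with $\sigma|U=\rho$. These vectors are distinct, so $\log N(K)\le|I|=O(k^r)$. Put
$$b=\lceil(8r/\varepsilon)\log k\rceil,\qquad q=2^b,\qquad d=\lfloor(\log N(K))/b\rfloor\ge2.$$
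Choose $q^d$ of the vectors $z(\sigma)$, and identify $[q]^d$ with $\mathbb F_2^{bd}$. Under a random linear map $h:\mathbb F_2^I\to\mathbb F_2^{bd}$, two distinct vectors have the same image with probability $q^{-d}$. So, for some $h$, fewer than $2q^d$ ordered pairs of chosen vectors have the same image, equal pairs included. By the Cauchy–Schwarz inequality, the set $X$ of their images has $|X|\ge q^d/2$.

*Step 3. The graph.* Add to $K$ two isolated nodes $g,\bar g$ that form an exact group. We also regard $g$ as a bit, equal to $1$ when the node is taken. For $e,f\in\Omega$ and $z\in\{0,1\}^I$, consider the condition
$$e\in h(z),\qquad f\in h(z),\qquad g=1. \tag{5.1}$$
It consists of $2b$ parity conditions on $z$ and one condition on $g$. We test it in $2b|I|+1$ stages, each of which reads one bit. All of $z$ is read once for each parity condition, and $g$ is read last. Two bits of memory suffice: one for the current parity, and one to tell whether all earlier conditions held.

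For each ordered pair $(e,f)$ and each stage, add an exact group of new isolated nodes. It has one node for each combination of the memory before the stage and the value read. At the first stage only the initial memory is allowed. Link two nodes of consecutive stages when the first does not produce the memory of the second.

If a stage reads coordinate $(U,\rho)$, glue a new copy of the record $R(K[U])$ along $U$. Link the nodes of the stage with value $0$ to its node $s_\rho$, and those with value $1$ to its node $\bar s_\rho$. At the last stage use $g,\bar g$ in the same way. Call the resulting graph $H$.

In a legal set, all records on the same $U$ select the same state. Indeed, the selected states have the same set $T_\rho$, and distinct witnesses on that set conflict. So a legal set determines a vector $z$, and every stage is carried out correctly on $z$ and $g$. Let $\ell_{ef}(x)$ be the sum of $x$ over the accepting nodes of the last stage for $(e,f)$. At a legal extreme point, $\ell_{ef}$ is the indicator of (5.1).

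Conversely, for each state $\sigma$ of $K$ and each value of $g$, there is a legal set with $z=z(\sigma)$. Take $T_\sigma$, select $\sigma|U$ in each record on $U$, and follow the computations. Apart from isolated nodes, this set induces a sum of members of $A_\sigma$, by Lemma 4.1(i). So it induces a member of $\Pi$.

Therefore, for each $Y\subseteq\Omega$, the inequality
$$\sum_{e,f\in Y}\ell_{ef}(x)-2\sum_{e\in Y}\ell_{ee}(x)+x(g)\ge0 \tag{5.2}$$
is valid for the legal face of $P(H^*)$. Its slack at an extreme point is $x(g)\,(|h(z)\cap Y|-1)^2$.

*Step 4. The count.* Remove $S\cup\{g,\bar g\}$ from $H^*$. For each stage, form a block from its nodes, its record, and the associated copies of $F$; a copy that joins two stages is assigned to the earlier one. Each block has at most $c_1$ nodes, where $c_1$ depends only on $\Pi$. Edges between blocks join only consecutive stages of the same test. Set $c_0=2c_1+2$. Bags formed by $S\cup\{g,\bar g\}$ and two consecutive blocks show that $H^*$ has treewidth less than $k$. Its number of nodes is $n_0=O(k+(dq)^2b|I|)=k^{O(1)}$.

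For $n\ge n_0$, let $G$ consist of $t=\lfloor n/n_0\rfloor$ disjoint copies of $H^*$ and $n-tn_0$ isolated nodes. Consider the face of $P(G)$ on which every copy lies in its legal face. For each copy and each $\xi\in X$, take an extreme point with $g=1$ and $h(z)=\xi$ in that copy, and with $g=0$ in the others. The slacks of these points in the inequalities (5.2) of all copies form a block diagonal matrix with $t$ blocks equal to $M$. A rectangle lies within one block, so Lemma 5.2 gives
$$\operatorname{xc}(P(G))+1\ \ge\ \frac{n}{4n_0}\left(\frac{q}{3d^3b}\right)^d.$$
Since $bd=O(k^r)$, we have $\log(3d^3b)\le4r\log k\le\varepsilon b/2$ for large $k$. Also $q^d\ge N(K)/q$. Both $q$ and $n_0$ are polynomial in $k$, while $N_k\ge2^k$. So the right-hand side is at least $N_k^{1-\varepsilon/2-o(1)}\,n$, and the theorem follows. □

## 6. Balanced and acyclic induced subgraphs.

We return to the polytopes of [2]. A *signing* of a signed graph assigns $\pm1$ to the nodes so that the sign of each edge is the product of the values at its ends. A signed graph is balanced exactly when it has a signing. In Theorem 4.2 one can take for $\Gamma$ two infinite classes of nodes, with positive edges inside the classes and negative edges between them. For acyclic digraphs one can take the order of the rationals.

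LEMMA 6.1. *The types of a nonempty balanced signed graph $K$ correspond to its signings, up to negation. The types of an acyclic digraph $K$ correspond to its topological orders. Both properties have finite arity, with $r=2$.*

*Proof.* For a signing $s$ of $K$, obtain $C_s$ by joining one new node to each $u\in S$ with an edge of sign $s(u)$. The graphs $C_s$ are balanced, and $C_s,C_{s'}$ conflict unless $s'=\pm s$. On the other hand, some signing of $K$ extends to any given balanced extension. Two extensions that admit the same signing of $K$ do not conflict. So the $C_s$, one for each pair $\pm s$, are witnesses for all the types.

For a topological order $\pi$ of $K$, obtain $C_\pi$ by adding a directed path of length two from each node to its successor. These digraphs are acyclic and pairwise conflicting. A topological order of an acyclic extension restricts to one of $K$. Topological orders of two extensions that agree on $S$ can be merged. So the $C_\pi$ are witnesses for all the types.

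Restricting a type amounts to restricting its signing or its order. A signing up to negation and a linear order are both determined by their restrictions to pairs. □

Summing over the subsets of $S$ and applying Theorems 2.4 and 3.3, we obtain exact values.

THEOREM 6.2. *Along a cutset of $k\ge1$ pairwise nonadjacent nodes, the least number of shared variables is*
$$\frac{3^k-1}{2}-k\quad\text{for balanced induced subgraphs},\qquad \lfloor e\,k!\rfloor-k-1\quad\text{for acyclic induced subgraphs}.$$
*The same numbers are needed for ordered compositions, and no cutset of $k$ nodes needs more. In each case, the largest number of components left by deleting at most $k$ nodes from a facet-inducing graph is one more than the stated number.*

For signed graphs and $k=2$, the optimal values in Cases 1–4 of [2, §2] are $0,1,1,2$. After its equation is used to eliminate one variable, the construction in [2] has $0,3,3,4$. For digraphs, the optimal values in Cases 1–3 of [2, §6] are $0,1,2$, and the construction given there attains them after the same elimination. Three pairwise nonadjacent nodes require $10$ variables for signed graphs and $12$ for digraphs.

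Finally, $N_k=(3^k+1)/2$ for balanced graphs and $N_k=\lfloor e\,k!\rfloor$ for acyclic digraphs. For stable sets, each edgeless graph has one type, so $N_k=2^k$. Theorems 5.1 and 5.3 give the following bounds.

THEOREM 6.3. *For every $0<\varepsilon<1$ there is $c$ such that, for $k\ge c$ and $n\ge k^c$, the maximum of $\operatorname{xc}(P(G))$ over graphs with $n$ nodes and treewidth less than $k$ lies between*

(i) *$(2-\varepsilon)^k\,n$ and $2^k\,n$ for stable sets,*

(ii) *$(3-\varepsilon)^k\,n$ and $\frac12(3^k+1)\,n$ for balanced induced subgraphs,*

(iii) *$(k!)^{1-\varepsilon}\,n$ and $e\,k!\,n$ for acyclic induced subgraphs.*

For algorithms, the bases $2$ and $3$ are optimal under the strong exponential time hypothesis [17], and an exponent of order $k\log k$ is necessary for digraphs under the exponential time hypothesis [4]. Theorem 6.3 gives the corresponding statements for linear systems without any complexity assumption.
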